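\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\vec}{\mathbf}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\lmin}{\lambda_{\textup{min}}}
\newcommand{\lmax}{\lambda_{\textup{max}}}
\newcommand{\lave}{\lambda_{\textup{ave}}}

\title{Fast convergence of minibatch heavy ball momentum\\ by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
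Bollapragada, Chen and Ward proved that heavy ball momentum keeps its accelerated rate on consistent least squares problems when the gradient is estimated from a large enough minibatch.
Their proof uses concentration inequalities for sums and products of random matrices.
We give a short proof that uses neither.
Completing the square in one quadratic form in two ways gives a one-step contraction, and the only probabilistic input is the variance of a sample mean.
The resulting theorem is stronger than the original: it holds in mean square, allows a smaller batch, and has no dimension factor in the error bound.
With suitably chosen parameters, the same argument lowers their batch size for acceleration by a factor of the condition number.
\end{abstract}

\section{Introduction}

Momentum and minibatching are routinely used together, and least squares is the simplest model in which to ask why the combination works.
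Let $\vec{A}\in\R^{n\times d}$ have full column rank and rows $\vec{a}_1^\T,\ldots,\vec{a}_n^\T$, let $\vec{b}\in\R^n$, and consider
\begin{equation}\label{eqn:lls}
    \min_{\vec{x}\in\R^d}\ \tfrac12\|\vec{A}\vec{x}-\vec{b}\|^2 .
\end{equation}
If $\kappa$ is the condition number of the Hessian $\vec{H}=\vec{A}^\T\vec{A}$, the heavy ball momentum (HBM) method of \citet{polyak} improves the rate $1-\Theta(1/\kappa)$ of gradient descent to $1-\Theta(1/\sqrt\kappa)$.
Each of its steps, however, reads all of $\vec{A}$.

The minibatch version reads only $B$ rows per step.
Given a fixed starting point $\vec{x}_1=\vec{x}_0$, a step-size $\alpha$ and a momentum parameter $\beta$, it computes, for $k\geq1$,
\begin{equation}\label{mbhbm}\tag{Minibatch-HBM}
    \vec{x}_{k+1}=\vec{x}_k-\alpha\vec{g}_k+\beta(\vec{x}_k-\vec{x}_{k-1}),
    \qquad
    \vec{g}_k=\frac1B\sum_{j\in S_k}\frac{\vec{a}_j^\T\vec{x}_k-b_j}{p_j}\,\vec{a}_j .
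\end{equation}
Each $S_k$ is a list of $B$ random indices.
All indices are drawn independently, and each equals $j$ with probability $p_j$.
We work in the setting of the main theorem of \citet{bcw}.

\begin{assumption}\label{asm}
The minimizer $\vec{x}^*$ of \eqref{eqn:lls} solves $\vec{A}\vec{x}^*=\vec{b}$, and there is an $\eta\geq1$ with
\[
    \|\vec{a}_j\|^2\leq\eta\,p_j\|\vec{A}\|_\F^2,\qquad j=1,\ldots,n.
\]
\end{assumption}

This assumption is in force for the whole paper.
It makes any row with $p_j=0$ vanish, so we discard such rows.
Sampling proportionally to squared row norms gives $\eta=1$.

\subsection{Contributions}

The main theorem of \citet[Theorem~3.2]{bcw} concerns any parameters satisfying
\begin{equation}\label{eqn:params}
    \frac{(1-\sqrt\beta)^2}{\lmin}<\alpha<\frac{(1+\sqrt\beta)^2}{\lmax},
\end{equation}
where $\lmin$ and $\lmax$ are the extreme eigenvalues of $\vec{H}$.
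For such parameters deterministic HBM has rate $\sqrt\beta$.
Let $M=M(\alpha,\beta)$ be the eigenvector condition number of its transition matrix, recalled in Section~\ref{sec:M}.
The theorem says that if $k^*>1$ and
\begin{equation}\label{eqn:bcw_B}
    B\geq16\mathrm{e}\,\eta\log(2d)\max\left\{
    \frac{\|\vec{A}\|_\F^2\|\vec{A}\|^2\alpha^2M^2k^*}{\beta\log k^*},\
    \left(\frac{2\|\vec{A}\|_\F^4\alpha^2M^2k^*}{\beta\log k^*}\right)^{1/2}\right\},
\end{equation}
then, for every $k>0$,
\begin{equation}\label{eqn:bcw_bound}
    \E\|\vec{x}_k-\vec{x}^*\|\leq\sqrt2\,M\max\{d,(k^*)^{k/k^*}\}\,(\sqrt\beta)^k\,\|\vec{x}_0-\vec{x}^*\| .
\end{equation}
The original proof passes to an eigenbasis of the transition matrix, controls each random step with a matrix moment inequality \citep{tropp}, and combines the steps with the matrix product inequality of \citet{huang}.

Our contribution is an elementary proof.
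We follow a single scalar $V_k$, a quadratic form in two consecutive errors.
In conditional expectation, a step multiplies this scalar by exactly $\beta$ and adds the variance of the step.
That variance is in turn at most a multiple of the same scalar, with a coefficient proportional to $1/B$.
The argument appears as Lemma~\ref{lem:main} and quotes no outside result.
It also gives more than the original, as the following informal statement records.

\begin{theorem}\label{thm:informal}
The bound \eqref{eqn:bcw_bound} holds for the root mean square error, with $d$ deleted from the maximum, under a batch size threshold smaller than \eqref{eqn:bcw_B} by a factor of at least $32\mathrm{e}\log(2d)$.
Moreover, for suitable $\alpha$ and $\beta$, a batch size of order $\eta d\bar\kappa/\sqrt\kappa$ gives the rate $\mathrm{e}^{-1/\sqrt\kappa}$, where $\bar\kappa$ is the ratio of the average eigenvalue of $\vec{H}$ to the smallest.
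\end{theorem}

The two claims are made precise in Theorem~\ref{thm:main} and Corollary~\ref{cor:order}.

\begin{remark}
The corresponding batch size in \citet[Corollary~3.4]{bcw} has order $\eta d\log(d)\bar\kappa\sqrt\kappa$, and those authors ask whether a factor of $\kappa$ can be saved without assumptions on $\vec{A}$.
Corollary~\ref{cor:order} shows that it can.
Both corollaries perturb Polyak's optimal parameters, which lie on the boundary of \eqref{eqn:params}.
We treat the unperturbed parameters in Section~\ref{sec:polyak}.
\end{remark}

\subsection{Literature Review}

We describe the closest convergence results, some of which are collected in Table~\ref{tab:compare}, and then the sources of our ingredients.

\begin{table}[ht]
\centering
\caption{Sufficient iteration counts and batch sizes for a consistent problem \eqref{eqn:lls} with $\eta=1$. Constants are omitted, as are logarithmic factors in the iteration counts.}
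\label{tab:compare}
\medskip
\begin{tabular}{rccl}
\toprule
Method & iterations & rows per iteration & reference\\
\midrule
HBM & $\sqrt\kappa$ & $n$ & \citet{polyak}\\
Randomized Kaczmarz & $d\bar\kappa$ & $1$ & \citet{sv}\\
Minibatch-HBM & $\sqrt\kappa$ & $d\log(d)\bar\kappa\sqrt\kappa$ & \citet{bcw}\\
Minibatch-HBM & $\sqrt{d\bar\kappa}$ & $\sqrt{d\bar\kappa}$ & \citet{garg}\\
Minibatch-HBM & $\sqrt\kappa$ & $d\bar\kappa/\sqrt\kappa$ & Corollary~\ref{cor:order}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Minibatch-HBM.}
Acceleration has been proved without matrix product concentration before, although with statements different from \eqref{eqn:bcw_B}--\eqref{eqn:bcw_bound}.
\citet{tang} obtain a mean-square bound by diagonalizing the transition matrix and bounding its powers.
Their batch size involves the second moment of the norm of a sampled Hessian, which here is at least $\|\vec{A}\|_\F^4$.
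\citet{dang} treat a particular family of parameters by combining an earlier non-asymptotic theorem for deterministic HBM with an induction over the iterations.
\citet{garg} cover all batch sizes, and Nesterov momentum as well, by taking Schur decompositions and unfolding a matrix recursion.
Their iteration count saturates at $\sqrt{d\bar\kappa}$, which is at least $\sqrt\kappa$.
All three analyses estimate the deterministic dynamics over many steps and then account for the accumulated noise.
Our proof compares only two consecutive steps, so it has neither stage.

\paragraph{Structured data.}
\citet{lee22} analyze high-dimensional random problems under invariance assumptions on the singular vectors.
Their smaller batch size is what prompted the question about the factor $\kappa$.
When the sampled Hessians share an eigenbasis, \citet{lee26} prove mean-square contraction in a quadratic norm and give an accelerated tuning.
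We impose neither kind of structure.

\paragraph{Lyapunov functions.}
The quadratic form we use is not new.
For deterministic two-step methods it appears, one coordinate at a time, in \citet{merkulov}, who derive it from a Schur decomposition and show that it decays geometrically.
\citet{orvieto} builds a related Lyapunov function from an invariant of the discretized harmonic oscillator.
Expanding a square and taking a conditional expectation is the usual way to analyze randomized Kaczmarz and stochastic gradient descent \citep{sv,nsw}.
The variance bound of Lemma~\ref{lem:variance} is also standard, and matrix versions occur in \citet{bcw} and \citet{garg}.
What we add is the observation that the second identity in \eqref{eqn:squares} below lets the deterministic form absorb this variance, and that nothing more is needed.

\subsection{Notation}

Vector norms are Euclidean.
For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_\F$ the Frobenius norm, and $\preceq$ the semidefinite order.
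The eigenvalues $\lambda_1,\ldots,\lambda_d$ of $\vec{H}$ have mean $\lave$, and we set $\kappa=\lmax/\lmin$ and $\bar\kappa=\lave/\lmin$.
Thus $\|\vec{A}\|^2=\lmax$ and $\|\vec{A}\|_\F^2=d\bar\kappa\lmin$.
The error is $\vec{e}_k=\vec{x}_k-\vec{x}^*$ and the gradient noise is $\bm\xi_k=\vec{g}_k-\vec{H}\vec{e}_k$.
We write $\E_k$ for expectation conditional on $S_1,\ldots,S_{k-1}$, which determine $\vec{e}_0,\ldots,\vec{e}_k$.

\section{Preliminaries}

This section introduces the quadratic form, relates it to the constant $M$, and bounds the variance of a minibatch gradient.

\subsection{A quadratic form for heavy ball momentum}

Define the symmetric matrices
\[
    \vec{G}=\tfrac12\big((1+\beta)\vec{I}-\alpha\vec{H}\big),
    \qquad
    \vec{Q}=\beta\vec{I}-\vec{G}^2,
\]
and let $q$ be the smallest eigenvalue of $\vec{Q}$.
Factoring the difference of squares gives
\begin{equation}\label{eqn:Q}
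    \vec{Q}=\frac{\alpha^2}{4}(\vec{H}-\ell\vec{I})(L\vec{I}-\vec{H}),
    \qquad
    \ell=\frac{(1-\sqrt\beta)^2}{\alpha},\quad L=\frac{(1+\sqrt\beta)^2}{\alpha}.
\end{equation}
Condition \eqref{eqn:params} says that $\ell<\lmin$ and $\lmax<L$, so it implies $q>0$.

The errors of \ref{mbhbm} obey $\vec{e}_{k+1}=2\vec{G}\vec{e}_k-\beta\vec{e}_{k-1}-\alpha\bm\xi_k$, which we write as
\begin{equation}\label{eqn:rec}
    \vec{e}_{k+1}-\vec{G}\vec{e}_k=(\vec{G}\vec{e}_k-\beta\vec{e}_{k-1})-\alpha\bm\xi_k .
\end{equation}
The quantity we follow is
\[
    V_k=\|\vec{e}_{k+1}\|^2-2\,\vec{e}_{k+1}^\T\vec{G}\vec{e}_k+\beta\|\vec{e}_k\|^2,\qquad k\geq0 .
\]
Since $\vec{e}_1=\vec{e}_0$, it starts at $V_0=\alpha\,\vec{e}_0^\T\vec{H}\vec{e}_0\leq\alpha\lmax\|\vec{e}_0\|^2$.
Complete the square in $V_k$ with respect to $\vec{e}_{k+1}$, and in $\beta V_{k-1}$ with respect to $\vec{e}_{k-1}$.
The same remainder appears both times:
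\begin{equation}\label{eqn:squares}
\begin{aligned}
    V_k&=\|\vec{e}_{k+1}-\vec{G}\vec{e}_k\|^2+\vec{e}_k^\T\vec{Q}\vec{e}_k &&\quad(k\geq0),\\
    \beta V_{k-1}&=\|\vec{G}\vec{e}_k-\beta\vec{e}_{k-1}\|^2+\vec{e}_k^\T\vec{Q}\vec{e}_k &&\quad(k\geq1).
\end{aligned}
\end{equation}
These identities use only the symmetry of $\vec{G}$.
By \eqref{eqn:rec}, the two vectors inside the norms differ by the noise term alone.

\subsection{The eigenvector condition number}\label{sec:M}

Our convergence argument does not involve $M$.
We need it only to state the result in the terms of \eqref{eqn:bcw_bound}.

In an orthonormal eigenbasis of $\vec{H}$, the transition matrix of deterministic HBM splits into blocks $\left[\begin{smallmatrix}2\mu_j&-\beta\\1&0\end{smallmatrix}\right]$, where $\mu_j=(1+\beta-\alpha\lambda_j)/2$ are the eigenvalues of $\vec{G}$.
Under \eqref{eqn:params}, the $j$th block has eigenvalues $z_j=\mu_j+\mathrm{i}(\beta-\mu_j^2)^{1/2}$ and $\bar z_j$, with eigenvector matrix
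\[
    \vec{C}_j=\begin{bmatrix}s_jz_j&t_j\bar z_j\\ s_j&t_j\end{bmatrix},\qquad s_j,t_j\neq0 .
\]
By definition, $M=\|\vec{C}\|\|\vec{C}^{-1}\|$ for $\vec{C}=\operatorname{diag}(\vec{C}_1,\ldots,\vec{C}_d)$.
\citet{bcw} take $s_j=t_j=1$, but the next lemma holds for every scaling.

\begin{lemma}\label{lem:M}
Under \eqref{eqn:params}, we have $\beta\leq M^2q$ and $\alpha\lmax\leq2M^2q$.
\end{lemma}

\begin{proof}
Choose $j$ with $|\mu_j|=\|\vec{G}\|$, so that $|z_j-\mu_j|^2=q$, and put $w=|s_j|^2+|t_j|^2$.
For real $r$, the row vector $(1,-r)\,\vec{C}_j$ has squared norm $w|z_j-r|^2$.
Hence $\sigma_{\max}(\vec{C}_j)^2\geq w|z_j-r|^2/(1+r^2)$, while the choice $r=\mu_j$ shows that $\sigma_{\min}(\vec{C}_j)^2\leq wq$.
As $M\geq\sigma_{\max}(\vec{C}_j)/\sigma_{\min}(\vec{C}_j)$, we get
\[
    M^2q\geq\frac{|z_j-r|^2}{1+r^2}=\frac{\beta-2r\mu_j+r^2}{1+r^2}\qquad\text{for all }r\in\R.
\]
Taking $r=0$ gives the first claim.
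Taking $r=\pm1$ gives $2M^2q\geq1+\beta+2\|\vec{G}\|\geq\|\alpha\vec{H}\|$.
\end{proof}

\subsection{The variance of a minibatch gradient}

\begin{lemma}\label{lem:variance}
For $k\geq1$, we have $\E_k\bm\xi_k=\vec{0}$ and $\E_k\|\bm\xi_k\|^2\leq B^{-1}\eta\|\vec{A}\|_\F^2\,\vec{e}_k^\T\vec{H}\vec{e}_k$.
\end{lemma}

\begin{proof}
Because $\vec{A}\vec{x}^*=\vec{b}$, the vector $\vec{g}_k$ is the average of $B$ conditionally independent copies of $p_j^{-1}(\vec{a}_j^\T\vec{e}_k)\vec{a}_j$, each with mean $\vec{H}\vec{e}_k$.
Bounding the variance of one copy by its second moment and using Assumption~\ref{asm},
\[
    \E_k\|\bm\xi_k\|^2\leq\frac1B\sum_{j=1}^n\frac{\|\vec{a}_j\|^2}{p_j}(\vec{a}_j^\T\vec{e}_k)^2
    \leq\frac{\eta\|\vec{A}\|_\F^2}{B}\,\vec{e}_k^\T\vec{H}\vec{e}_k . \qedhere
\]
\end{proof}

\section{Main results}

We first show that $V_k$ changes in expectation by a factor close to $\beta$ once the batch is large enough.
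The theorem and its corollary then follow by choosing $\varepsilon$ in the next lemma.

\begin{lemma}\label{lem:main}
Assume \eqref{eqn:params}, and let $\varepsilon>0$ satisfy
\begin{equation}\label{eqn:batch}
    \alpha^2\eta\|\vec{A}\|_\F^2\,\vec{H}\preceq\varepsilon B\,\vec{Q}.
\end{equation}
Then, for all $k\geq0$,
\[
    \E\|\vec{e}_k\|^2\leq\frac{\alpha\lmax}{q}\,(1+\varepsilon)^k\beta^k\,\|\vec{e}_0\|^2 .
\]
\end{lemma}

\begin{proof}
Let $k\geq1$.
Substitute \eqref{eqn:rec} into the first line of \eqref{eqn:squares} and apply $\E_k$.
The cross term vanishes because $\E_k\bm\xi_k=\vec{0}$, so the second line of \eqref{eqn:squares} gives
\begin{equation}\label{eqn:energy}
    \E_kV_k=\beta V_{k-1}+\alpha^2\,\E_k\|\bm\xi_k\|^2 .
\end{equation}
By Lemma~\ref{lem:variance}, condition \eqref{eqn:batch}, and the second line of \eqref{eqn:squares} again,
\[
    \alpha^2\,\E_k\|\bm\xi_k\|^2\leq\varepsilon\,\vec{e}_k^\T\vec{Q}\vec{e}_k\leq\varepsilon\beta V_{k-1}.
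\]
Thus $\E V_k\leq(1+\varepsilon)\beta\,\E V_{k-1}$, and so $\E V_k\leq(1+\varepsilon)^k\beta^kV_0$ for all $k\geq0$.
Finally, $q\|\vec{e}_k\|^2\leq V_k$ by the first line of \eqref{eqn:squares}, and $V_0\leq\alpha\lmax\|\vec{e}_0\|^2$.
\end{proof}

We can now prove the theorem of Bollapragada, Chen and Ward in its strengthened form.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asm} hold, let $\alpha$ and $\beta$ satisfy \eqref{eqn:params}, and let $k^*>1$.
If
\begin{equation}\label{eqn:our_B}
    B\geq\frac{\eta\,\|\vec{A}\|_\F^2\|\vec{A}\|^2\alpha^2M^2k^*}{2\beta\log k^*},
\end{equation}
then for all $k\geq0$ the iterates of \ref{mbhbm} obey
\[
    \E\|\vec{x}_k-\vec{x}^*\|\leq\big(\E\|\vec{x}_k-\vec{x}^*\|^2\big)^{1/2}
    \leq\sqrt2\,M\,(k^*)^{k/k^*}(\sqrt\beta)^k\,\|\vec{x}_0-\vec{x}^*\| .
\]
\end{theorem}

\begin{remark}
The right side of \eqref{eqn:bcw_B} is at least $32\mathrm{e}\log(2d)$ times that of \eqref{eqn:our_B}, and the conclusion above implies \eqref{eqn:bcw_bound}.
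The original theorem therefore follows with its own constants, for every $\alpha$, $\beta$, $k^*$ and $k$ that it allows.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon=2\log(k^*)/k^*$.
By \eqref{eqn:our_B} and Lemma~\ref{lem:M},
\[
    \alpha^2\eta\|\vec{A}\|_\F^2\lmax\leq\varepsilon B\beta/M^2\leq\varepsilon Bq,
\]
so \eqref{eqn:batch} holds.
Apply Lemma~\ref{lem:main}, noting that $\alpha\lmax/q\leq2M^2$ and $(1+\varepsilon)^k\leq\mathrm{e}^{\varepsilon k}=(k^*)^{2k/k^*}$.
This gives the second inequality, and the first is Jensen's.
\end{proof}

The proof above compares the largest eigenvalue of $\vec{H}$ with the smallest eigenvalue of $\vec{Q}$.
Checking \eqref{eqn:batch} one eigenvector at a time does better, provided that $\ell$ and $L$ each stay a constant factor away from the spectrum of $\vec{H}$.

\begin{corollary}\label{cor:order}
Fix $c\in(0,2)$, put $\theta=(2+c)/4$, and choose
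\[
    \sqrt\beta=\frac{\sqrt\kappa-\theta}{\sqrt\kappa+\theta},
    \qquad
    \alpha=\frac{\theta(1+\sqrt\beta)^2}{\lmax},
    \qquad
    B\geq\frac{64}{(2-c)^3}\cdot\frac{\eta d\bar\kappa}{\sqrt\kappa}.
\]
Then, for all $k\geq0$,
\[
    \big(\E\|\vec{x}_k-\vec{x}^*\|^2\big)^{1/2}\leq\frac{8\sqrt\kappa}{2-c}\,\mathrm{e}^{-ck/\sqrt\kappa}\,\|\vec{x}_0-\vec{x}^*\| .
\]
\end{corollary}

\begin{proof}
These parameters give $\ell=\theta\lmin$ and $L=\lmax/\theta$ in \eqref{eqn:Q}, so \eqref{eqn:params} holds.
Every eigenvalue of $\vec{H}$ satisfies $\lambda_j-\ell\geq(1-\theta)\lambda_j$ and $L-\lambda_j\geq(1-\theta)L$.
Therefore
\begin{equation}\label{eqn:QH}
    \vec{Q}\succeq\tfrac14\alpha^2(1-\theta)^2L\,\vec{H}.
\end{equation}
Take $\varepsilon=4(1-\theta)/\sqrt\kappa$.
Since $1-\theta=(2-c)/4$ and $L\geq\kappa\lmin$, the assumption on $B$ gives
\[
    \varepsilon B\cdot\tfrac14(1-\theta)^2L=\frac{(1-\theta)^3BL}{\sqrt\kappa}\geq\eta d\bar\kappa\lmin=\eta\|\vec{A}\|_\F^2 .
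\]
With \eqref{eqn:QH} this proves \eqref{eqn:batch}, so Lemma~\ref{lem:main} applies.
For the rate, the inequality $(1-t)/(1+t)\leq\mathrm{e}^{-2t}$ on $[0,1)$ yields
\[
    (1+\varepsilon)\beta\leq\exp\!\left(\frac{4(1-\theta)-4\theta}{\sqrt\kappa}\right)=\mathrm{e}^{-2c/\sqrt\kappa}.
\]
For the prefactor, \eqref{eqn:QH} and $\alpha L\geq1$ give $\alpha\lmax/q\leq4\kappa/(1-\theta)^2=64\kappa/(2-c)^2$.
\end{proof}

\begin{remark}
If $c<c'<2$, then $\mathrm{e}^{-c'/\sqrt\kappa}\leq1-c/\sqrt\kappa$ for all large $\kappa$.
Using $c'$ in Corollary~\ref{cor:order} thus recovers Corollary~3.4 of \citet{bcw}, with a batch size smaller by a factor of order $\kappa\log d$.
At the smallest admissible $B$ and with $\eta=1$, reaching a fixed accuracy takes $O(d\bar\kappa)$ row products up to a logarithm, as it does for randomized Kaczmarz.
\end{remark}

\subsection{Polyak's parameters}\label{sec:polyak}

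The informal version of the original result \citep[Theorem~1.3]{bcw} refers to the parameters of deterministic HBM.
At Polyak's optimal choice the transition matrix is not diagonalizable and $q=0$, so neither \eqref{eqn:bcw_bound} nor Theorem~\ref{thm:main} applies.
The identity \eqref{eqn:energy} was derived without \eqref{eqn:params}, however, and it covers this case too.

\begin{proposition}
Let $\kappa\geq4$, and choose
\[
    \sqrt\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
    \qquad
    \alpha=\frac{4}{(\sqrt{\lmax}+\sqrt{\lmin})^2},
    \qquad
    B\geq432\,\eta d\bar\kappa\sqrt\kappa .
\]
Then $\big(\E\|\vec{x}_k-\vec{x}^*\|^2\big)^{1/2}\leq6\sqrt\kappa\,(1-1/\sqrt\kappa)^k\,\|\vec{x}_0-\vec{x}^*\|$ for all $k\geq0$.
\end{proposition}

\begin{proof}
Put $\rho=1-1/\sqrt\kappa$ and $\tau=1/(3\sqrt\kappa)$.
As $\kappa\geq4$, we have $\rho-\sqrt\beta=\rho/(\sqrt\kappa+1)\geq\tau$.
As $\alpha\lmax\leq4$, we also have $\alpha^2\eta\|\vec{A}\|_\F^2\lmax/B\leq16\eta d\bar\kappa/(\kappa B)\leq\tau^3$.

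Here $\ell=\lmin$ and $L=\lmax$, so $\vec{Q}\succeq\vec{0}$ by \eqref{eqn:Q}.
It follows that $\|\vec{G}\|\leq\sqrt\beta$ and, by \eqref{eqn:squares}, that $\|\vec{e}_k-\vec{G}\vec{e}_{k-1}\|^2\leq V_{k-1}$ for $k\geq1$.
Set $u_k=(\E\|\vec{e}_k\|^2)^{1/2}$ and $v_k=(\E V_k)^{1/2}$.
The triangle inequality in $L^2$, and \eqref{eqn:energy} with Lemma~\ref{lem:variance}, give respectively
\[
    u_k\leq\sqrt\beta\,u_{k-1}+v_{k-1},
    \qquad
    v_k^2\leq\beta v_{k-1}^2+\tau^3u_k^2 .
\]
We show by induction that $u_k\leq R\rho^k$ and $v_k\leq\tau R\rho^k$, where $R=6\sqrt\kappa\,\|\vec{e}_0\|$.
For $k=0$ we have $u_0=\|\vec{e}_0\|\leq R$ and $v_0\leq2\|\vec{e}_0\|=\tau R$.
If both bounds hold at $k-1$, then $u_k\leq(\sqrt\beta+\tau)R\rho^{k-1}\leq R\rho^k$, and hence
\[
    v_k^2\leq(\beta+\tau\rho^2)\,\tau^2R^2\rho^{2k-2}\leq\tau^2R^2\rho^{2k},
\]
because $\beta+\tau\rho^2\leq\rho(\sqrt\beta+\tau)\leq\rho^2$.
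\end{proof}

\section{Conclusion}

The accelerated rate of minibatch heavy ball momentum on consistent least squares problems follows from the two identities \eqref{eqn:squares} and the variance of a sample mean.
Matrix concentration is not needed, and dropping it also removes the factor $\log(2d)$ from the batch size and the factor $d$ from the error bound.
The sampling scheme enters only through Lemma~\ref{lem:variance}, so the results hold for any gradient estimator with the two properties stated there.
We have not revisited the extensions in \citet{bcw} to inconsistent systems and to Nesterov's method.
It would also be useful to find an equally short argument for parameters at which $\vec{Q}$ has a negative eigenvalue, as happens when the momentum is reduced to suit a small batch.

\end{document}
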